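\documentclass{article}
\usepackage{times,amsthm,amsfonts,amsmath,amssymb}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\whv}{\widehat{v}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\pml}{p_{\mathrm{ML}}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sph}{\mathrm{Sph}}

\begin{document}
\title{Rumors in a Network: Can the Culprit Be Found Efficiently?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the source of a rumor can be found efficiently on every network where it can be found at all. We use the model of Shah and Zaman: an undirected graph, independent exponential spreading times of rate one, a uniformly random source, and one snapshot of the infected nodes. We prove that this model is \textbf{universal}. Every statistical experiment that can be sampled by Boolean formulas is equivalent to a rumor source problem on a graph of polynomial size and maximum degree three. The equivalence is efficient in both directions and has any prescribed inverse polynomial error. As a consequence, source detection has a gap between statistical and computational feasibility if and only if there are one-way functions in $\NC$. If there are, for instance if factoring is hard, then the gap is extreme. There are $n$-node networks of maximum degree four on which the source can be located within $O(1)$ hops and maximum likelihood (ML) finds it exactly with constant probability, while every efficiently computed list of $n^{1-\epsilon}$ suspects misses it with probability tending to one. We also show that deciding whether a given network permits detection is as hard as quadratic residuosity. In contrast, the ML estimator can be computed exactly in polynomial time on every tree.
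\end{abstract}

\section{Introduction}

A rumor, a computer virus or a disease starts at one node of a known network. Some time later we learn which nodes it has reached, and we wish to name the node where it began. Shah and Zaman \cite{SZ11} made this a problem of statistical inference and set two goals: to compute the maximum likelihood (ML) estimator efficiently, and to determine how likely it is to be right. They treated both on regular trees. For general graphs they suspected that ML estimation is intractable, and proposed a heuristic. Many more heuristics have followed, based on centrality, message passing, simulation and learning; see the surveys \cite{TY23,Zhan26}.

Behind this work lies a basic question. Is there an efficient method that performs nearly as well as ML on every network? Worst-case hardness of the likelihood would not answer it, because a method only has to succeed on the snapshots that a random rumor actually produces. There are also reasons for optimism. The number of candidate sources is only the number of nodes, each candidate is easy to simulate, and the spreading process does nothing more than compute shortest paths.

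In this paper we answer the question. Such a method exists exactly when a standard form of cryptography is impossible.

\subsection{Related Work}

Most guarantees for source detection concern trees and tree-like graphs. Rumor centrality has non-trivial detection probability on regular trees of degree at least three \cite{SZ11} and on a broad class of random trees \cite{SZ16}. Confidence sets of bounded size exist on those regular trees \cite{KL17}. For the independent cascade model, Zhu and Ying \cite{ZY15} treat trees and Erd\H{o}s--R\'enyi graphs. Dawkins, Li and Xu \cite{DLX21} construct valid confidence sets on arbitrary graphs by simulation. Exact ML estimation on irregular trees is described as open in \cite{Fei21}, and an approximation is developed in \cite{YT24}.

The hardness results that we know for source detection concern worst-case observations. They treat combinatorial objectives with several sources \cite{LTGM10,NGMD16}, or the most likely cascade given pooled tests \cite{MAV26}. They do not bound the detection probability of efficient estimators for a random rumor.

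Cryptographic lower bounds for inference are known in models that can carry out Boolean computation directly; see for example \cite{KMRRSS94}. We take from cryptography the randomized encodings of Ishai and Kushilevitz \cite{IK02} and of Applebaum, Ishai and Kushilevitz \cite{AIK06}, along with results of \cite{HRV13,IL89}. We also use two familiar devices. One is to hide a number by adding much larger noise. The other is to encode a bit by the choice between random and pseudorandom strings, in the spirit of \cite{Naor91}, or between squares and non-squares, as in \cite{GM84}. What is new here is that the rumor process can carry out these encodings without revealing their inputs.

\subsection{Our Contributions}

Our main result, Theorem \ref{thm:univ}, is unconditional. Suppose that data are generated from an unknown parameter and fair coins by Boolean formulas. We build a network with one suspect for each value of the parameter, in which a snapshot of the rumor is worth exactly as much as the data. The data can be computed from the snapshot, and the snapshot can be simulated from the data.

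We then return to the two goals above, with the source uniform over all nodes. Theorem \ref{thm:gap} shows that if one-way functions exist in $\NC$, then there are networks on which confidence sets of bounded size exist, while efficiently computable ones need more than $n^{1-\epsilon}$ nodes. Theorem \ref{thm:converse} shows that the same assumption is necessary for even an inverse polynomial gap. Theorem \ref{thm:test} shows that the ML detection probability is itself hard to estimate, even crudely. Proposition \ref{prop:tree} shows that the gap requires cycles.

The difficulty is that the rumor cannot evaluate a formula in any direct sense. An infection time is a minimum of sums of edge delays, so it is an increasing concave function of them. There is no negation and no way to wait for two signals. Moreover, edges transmit in both directions and the observer sees every node.

We let the \emph{loss} of information do the computing. First, we build a gadget that reveals the average of many infection times and almost nothing else about them. Second, a difference of two such averages need not be concave, and we make it count the satisfied clauses in a list of OR clauses. Third, we add noise that erases everything except the parity of this count. Parities of ORs express all cubic polynomials over $\mathbb{F}_2$, and by \cite{IK02} cubic polynomials can encode all formulas.

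The networks are built for this purpose, and the polynomials bounding their size have very large degree. The results therefore limit methods that are meant to work on all networks. They make no claim about any particular real network.

\subsection{Organization}

Section \ref{sec:estimator} describes the model, treats ML estimation on trees, and lists the facts from cryptography that we need. Section \ref{sec:main} states the main results and Section \ref{sec:proofs} proves them. Section \ref{sec:conclusion} gives open problems. Two lemmas are proved in the appendices.

\section{Rumor Source Estimator}\label{sec:estimator}

\subsection{Rumor Spreading Model}

Let $G$ be a connected simple undirected graph with $n$ nodes. In the susceptible-infected (SI) model, the edges carry independent exponential delays $\tau_e$ of rate $1$. The \emph{passage time} of a path is the sum of its delays. If the source is $v^*$, then node $u$ is infected at the least passage time of a path from $v^*$ to $u$.

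The observer knows $G$ and sees the set $G_N$ of the first $N$ infected nodes. Unless we say otherwise, $v^*$ is uniform over all nodes of $G$. The ML estimator
\[
\whv\in\arg\max_{v}\P(G_N\mid v)
\]
then maximizes the probability of correct detection. We denote this maximum by $\pml(G,N)$. We write $d(u,v)$ for graph distance and $\tv(X,Y)$ for the total variation distance between the laws of $X$ and $Y$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

\subsection{Rumor Source Estimator: ML for General Trees}

On a tree, the sum over infection orders can be avoided by integrating over time.

\begin{prop}\label{prop:tree}
If the observed set $A$ induces a tree in $G$, then all the likelihoods $\P(G_N=A\mid v)$ can be computed exactly in time polynomial in $n$.
\end{prop}

\begin{proof}
We may assume $N<n$. Let $\beta_u$ be the number of edges from $u\in A$ to nodes outside $A$, and let $\beta=\sum_u\beta_u>0$. Root $A$ at $v$ and define, from the leaves upward,
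\[
f_u(s)=e^{-\beta_us}\prod_{u'\text{ child of }u}\int_0^se^{-(s-y)}f_{u'}(y)\,dy .
\]
This is the probability that, within time $s$ of reaching $u$, the rumor has covered the subtree of $u$ and has crossed no edge from that subtree to the outside of $A$. So $f_v(t)$ is the probability that the infected set at time $t$ is $A$. A visit to $A$ lasts $1/\beta$ on average, and hence $\P(G_N=A\mid v)=\beta\int_0^\infty f_v(t)\,dt$.

By induction, $f_u$ is a rational combination of the functions $s^ie^{-js}$ with $0\le i\le N$ and $0\le j\le\beta+N$. Each of the $N-1$ integrations multiplies a common denominator of the coefficients by at most $((\beta+N)!)^{N+1}$. It multiplies the sum of their absolute values by at most $(N+2)!$. Both quantities are submultiplicative under products. Thus there are polynomially many coefficients, each with polynomially many digits.
\end{proof}

\subsection{Rumor Source Estimator: Efficient Estimators}\label{ssec:crypto}

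Consider a sequence of pairs $(G,N)$. An estimator is \emph{efficient} if it is computed by randomized Boolean circuits of size polynomial in $n$. The circuit may depend arbitrarily on $G$ and $N$. This covers all polynomial-time algorithms, and also models of polynomial size that have been trained on the network for an unlimited time.

Accordingly, all cryptographic notions below are non-uniform and are indexed by a parameter $\kappa$. A quantity is \emph{negligible} if it is eventually smaller than every inverse polynomial in $\kappa$. A family of functions $F$ is in $\NC$ if its output bits are computed by formulas of polynomial total size. Let $U$ be a uniform input to $F$.

The family $F$ is \emph{one-way} if circuits of polynomial size find a preimage of $F(U)$ with only negligible probability. It is a \emph{pseudorandom generator} if it maps $\kappa$ bits to $\kappa+1$ bits and such circuits distinguish $F(U)$ from a uniform string with only negligible advantage. It is \emph{distributionally one-way} if there is a polynomial $q$ such that every family $\mathcal B$ of randomized circuits of polynomial size satisfies
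\[
\tv\big((\mathcal B(F(U)),F(U)),\,(U,F(U))\big)\ge 1/q(\kappa)
\]
for all large $\kappa$. One-way functions exist in $\NC$ under any one of the usual hardness assumptions on factoring, discrete logarithms or lattices; see \cite{AIK06}.

A \emph{randomized encoding} of $F$ is a function $\widehat F(x,U')$ of $x$ and additional fair coins $U'$, together with two efficient procedures. The decoder recovers $F(x)$ from $\widehat F(x,U')$. The simulator samples the law of $\widehat F(x,U')$ given only $F(x)$. Both must work for every $x$. We use the following published results.

\begin{itemize}
\item[(F1)] From formulas for $F$ one can compute in polynomial time an error-free randomized encoding whose output bits are polynomials of degree at most $3$ over $\mathbb F_2$ \cite{IK02,AIK06}.
\item[(F2)] If there is a one-way function in $\NC$, then there is a pseudorandom generator in $\NC$ \cite{HRV13}.
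\item[(F3)] A function whose output bits are computable in non-uniform nondeterministic logarithmic space, $\NL/\mathrm{poly}$, has a randomized encoding in $\NC$ whose decoder and simulator have negligible statistical error \cite{AIK06}.
\item[(F4)] If there is a distributionally one-way function in $\NC$, then there is a one-way function in $\NC$ \cite{IL89,AIK06}.
\end{itemize}

Our algorithms are described as sampling real random variables. Keeping polynomially many digits has a negligible effect on all estimates below.

\section{Main Results: Theory}\label{sec:main}

\subsection{General Graphs: Universality}

\begin{dfn}
An \emph{experiment of size $M$} consists of a list $f(x,U)$ of Boolean formulas and parameter values $x^1,\dots,x^K$, where $2\le K\le2^M$. The number of variables and the total size of the formulas are at most $M$. Its \emph{data} under the $j$th parameter value are $Y_j=f(x^j,U)$, where $U$ is a string of fair coins.
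\end{dfn}

\begin{thm}\label{thm:univ}
Given an experiment of size $M\ge2$, one can construct in time polynomial in $M$ and $K$ a connected graph $G$ of maximum degree $3$ with at most $KM^C$ nodes, nodes $c_1,\dots,c_K$, an integer $N$, and randomized polynomial-time algorithms $\Dec$ and $\Sim$ with the following property. For every $j$, if the source is $c_j$, then
\[
\tv\big(\Dec(G_N),\,Y_j\big)\le \frac CM
\qquad\text{and}\qquad
\tv\big(\Sim(Y_j),\,G_N\big)\le \frac CM .
\]
\end{thm}

Neither algorithm is told $j$. Since $M$ is only an upper bound on the size, it can be increased to make the error smaller. Thus every decision rule for the experiment gives one for the rumor, and conversely, with almost the same performance and at polynomial cost.

\subsection{General Graphs: Detection Without Efficient Detection}

In the remaining theorems the source is uniform over all nodes. The letter $\alpha$ denotes a positive absolute constant.

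\begin{thm}\label{thm:gap}
Suppose that there is a one-way function in $\NC$, and let $\epsilon\in(0,1)$. There are $c>0$ and pairs $(G,N)$, one for each large $\kappa$, where $G$ has maximum degree $4$ and $n=\kappa^{\Theta(1)}$ nodes, such that the following hold.
\begin{itemize}
\item[(a)] We have $\pml(G,N)\ge\alpha$. Moreover, some estimator $\whv$ satisfies
\[
\P\big(d(\whv,v^*)\ge\rho\big)\le Ce^{-\rho/10}+n^{-c}\qquad\text{for all }\rho\ge0 .
\]
\item[(b)] Every efficient estimator that outputs a list $\mathcal L$ of at most $n^{1-\epsilon}$ nodes satisfies, for all large $\kappa$,
\[
\P\big(d(u,v^*)\le n^{c}\text{ for some }u\in\mathcal L\big)\le n^{-c}.
\]
\end{itemize}
\end{thm}

To an observer with unlimited computing power, these networks behave like the regular trees of \cite{SZ11}: the source is found exactly with constant probability, and otherwise within a few hops. An efficient observer cannot come near it.

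\subsection{General Graphs: No Gap Without Cryptography}

\begin{thm}\label{thm:converse}
Consider pairs $(G,N)$, one for each large $\kappa$, with $n=\kappa^{\Theta(1)}$ nodes and arbitrary degrees. Suppose that for some $c>0$, every efficient estimator has detection probability at most $\pml(G,N)-\kappa^{-c}$ for all large $\kappa$. Then there is a one-way function in $\NC$.
\end{thm}

Hence three statements are equivalent: one-way functions exist in $\NC$; some networks have an inverse polynomial gap; and some networks of maximum degree $4$ have the extreme gap of Theorem \ref{thm:gap}.

\subsection{General Graphs: No Simple Criterion for Detection}

One may hope to tell whether detection is possible from a quantity such as growth, spectral gap or effective resistance. The next result excludes every efficiently computable criterion, unless squares modulo a composite number are easy to recognize.

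\begin{thm}\label{thm:test}
There are $c>0$ and a randomized polynomial-time algorithm that, given an odd integer $P$ and an integer $z$ coprime to $P$, outputs a pair $(G,N)$. With probability at least $9/10$, the graph $G$ has maximum degree $4$ and
\[
\begin{cases}
\pml(G,N)\le n^{-c}<\alpha/2 & \text{if $z$ is a square modulo $P$},\\
\pml(G,N)\ge \alpha & \text{otherwise}.
\end{cases}
\]
\end{thm}

\section{Proofs}\label{sec:proofs}

We assume throughout that $M$ exceeds a large absolute constant. Let $\Gamma_q$ denote the passage time of a path with $q$ edges, which is a Gamma variable of mean and variance $q$. We use three standard estimates.
\begin{itemize}
\item[(E1)] $\P(|\Gamma_q-q|>x\sqrt q)\le2e^{-x^2/8}$ for $0\le x\le\sqrt q$.
\item[(E2)] The density of $\Gamma_q$ is unimodal and at most $q^{-1/2}$. Hence $\tv(\Gamma_q+s,\Gamma_q)\le|s|q^{-1/2}$. Likewise, shifting a Binomial$(q,\theta)$ variable by an integer $s$ changes its law by at most $|s|(q\theta(1-\theta))^{-1/2}$.
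\item[(E3)] The law of $\Gamma_q$ is within $O(q^{-1/2})$ in total variation of the normal law with the same mean and variance.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:univ}}\label{ssec:univ}

We first replace the experiment by one whose data are counts of satisfied OR clauses.

\begin{dfn}
A \emph{counting experiment of size $Q$} is given by multisets $\cS_1,\dots,\cS_h$ of nonempty subsets of $\{1,\dots,a+b\}$, where $a,b,h$ and all $|\cS_i|$ are at most $Q$. Given $x\in\{0,1\}^a$, draw $\Theta$ uniformly from $[0,1]$, and then draw $b$ independent Bernoulli$(\Theta)$ coins $\xi$. Put $z=(x,\xi)$. The data are $Z=(Z_1,\dots,Z_h)$, where
\[
Z_i=\#\{S\in\cS_i:\ z_l=1\text{ for some }l\in S\}.
\]
\end{dfn}

The common random bias $\Theta$ appears because the network will produce coins by racing several paths against one reference path.

\begin{lemma}\label{lem:count}
From an experiment of size $M$ one can compute a counting experiment of size $Q$ with the same parameter values. Here $Q$ is a power of two that depends only on $M$, and $M\le Q\le M^C$. The data of either experiment can be converted in polynomial time to the data of the other, with total variation error $O(1/M)$ under every parameter value.
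\end{lemma}

\begin{proof}
By (F1) we may assume that the outputs are polynomials of degree at most $3$ over $\mathbb F_2$. Let $M_1\ge M$ be a fixed polynomial in $M$ that bounds the numbers of variables and outputs.

Replace each fair coin by the sum modulo $2$ of $M_1^2$ coins of bias $\Theta$. Except with probability $2/M_1$, we have $1/M_1\le\Theta\le1-1/M_1$. Given any such $\Theta$, the sums are jointly within $M_1e^{-2M_1}$ of uniform.

The outputs still have degree at most $3$. Expand them in the variables $1+z_l$, and note that $\prod_{l\in S}(1+z_l)=1+\bigvee_{l\in S}z_l$ over $\mathbb F_2$. This writes the $i$th output as a known constant plus $Z_i'$ modulo $2$, where $Z_i'$ counts the satisfied clauses in a list of at most $M_2=(2M_1^3)^3$ clauses.

For each $i$, introduce $M_3=M_2^2M_1^5$ new coins, and add each of them to the $i$th list twice as a singleton clause. Then $Z_i=Z_i'+2J_i$, where given $\Theta$ the $J_i$ are independent Binomial$(M_3,\Theta)$ variables, independent of $Z'$. The parities of the $Z_i$ give the outputs. This is one conversion.

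For the other, write
\[
Z_i=(Z_i'\bmod2)+2\big(\lfloor Z_i'/2\rfloor+J_i\big).
\]
For $\Theta$ in the range above, (E2) shows that deleting all the terms $\lfloor Z_i'/2\rfloor$ changes the law of $Z$ by at most $M_1M_2\sqrt{2M_1/M_3}=O(1/M_1)$. Also, the parities are independent of $\Theta$ up to an error $O(1/M_1)$. So we may read the parities from the outputs and draw $\Theta$ and the $J_i$ afresh.
\end{proof}

It remains to prove the theorem for a counting experiment, with error $O(1/Q)$.

\medskip
\noindent{\em The network.} Set
\begin{equation}\label{eq:param}
\begin{gathered}
k=Q^8,\qquad m=Q^{90},\qquad w=Q^{78},\qquad \Lambda=3Q^{81},\\
L=Q^{114},\qquad D=Q^{160},\qquad \ell=Q^{218}.
\end{gathered}
\end{equation}
A \emph{wire} of length $q$ is a path with $q$ edges whose interior nodes have degree $2$. Wires run between \emph{junctions}. A junction is a rooted binary tree of least possible depth, with one leaf for each wire that ends there. A \emph{tail} is a pendant path made of ten consecutive wires of length $\ell$. There are four layers of junctions.

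\begin{enumerate}
\item \emph{Entries.} There are $K$ entries, with roots $c_1,\dots,c_K$.

\item \emph{Ports.} There is a reference port $0$, and a port $l$ for each variable $l\in\{1,\dots,a+b\}$. For each $i\le h$ there are also $k-|\cS_i|$ \emph{mask ports}. Every entry is joined to every port by a wire of length $D$, with one exception. For $l\le a$, the wire from entry $j$ to port $l$ has length $D-\Lambda$ if $x^j_l=1$ and length $D+\Lambda$ if $x_l^j=0$.

\item \emph{Gates.} For each $i$ there are two \emph{banks} $(i,-)$ and $(i,+)$, each of $k$ gates. Each bank has one gate for every $S\in\cS_i$. This gate is joined to the ports in $S$ by wires of length $L$. It is also joined to port $0$, by a wire of length $L$ in bank $(i,-)$ and of length $L+w$ in bank $(i,+)$. Each bank also has one gate for every mask port of $i$, joined to that port by a wire of length $L$.

\item \emph{Probes.} Each bank has $m$ probes. A probe is joined to each of the $k$ gates of its bank by a wire of length $\ell$, and has a tail attached to its root.
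\end{enumerate}

The graph is connected, has maximum degree $3$, and has $O(KQ^{169}+Q^{317})$ nodes. Deleting the tails, but keeping the roots to which they are attached, leaves the \emph{core}. Let $N$ be the number of core nodes plus $5\ell$ times the number of tails.

\medskip
\noindent{\em The course of the rumor.} Fix the source $c_j$. Let $\cG$ be the event that every wire, of length $q$ say, has passage time within $Q\sqrt q$ of $q$, and that every edge outside the wires has delay at most $Q^2$. There are at most $2^QQ^{O(1)}$ edges, so (E1) gives $\P(\cG^c)\le e^{-Q}$. Junctions have depth $O(Q)$, so on $\cG$ each is crossed in time $O(Q^3)$.

Let $\cF$ be generated by the delays of all edges outside the wires of length $\ell$. Let $\cG_0\in\cF$ be the event that the conditions of $\cG$ hold for those edges.

Write $D+X_l$ for the passage time of the wire from entry $j$ to port $l$, including the reference and mask ports. For a gate $g$ put
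\[
H_g=\min_{l}\big(X_l+\text{length of wire }(l,g)-L\big),
\]
where $l$ runs over the ports joined to $g$. For a probe $\pi$ and a gate $g$ of its bank, let $W_{g\pi}$ be the passage time of the wire between them. Consider the paths from $c_j$ through $g$ to the root of $\pi$ that use exactly three wires. Write their least passage time as $D+L+s_{g\pi}+W_{g\pi}$. Then $s_{g\pi}$ is $\cF$-measurable, and on $\cG_0$ we have
\begin{equation}\label{eq:s}
|H_g|\le6Q^{81},\qquad |s_{g\pi}-H_g|\le Q\sqrt{L+w}+O(Q^3)\le2Q^{58}.
\end{equation}

Any path from $c_j$ to a probe uses a wire between each pair of consecutive layers. On $\cG$, a path with three wires takes time $D+L+\ell+O(Q^{110})$. A self-avoiding path with a fourth wire takes at least $D+2L+\ell-O(Q^{110})$, which is larger because $L=Q^{114}$. So flow in the backward direction does not affect the probes. On $\cG$, the root of $\pi$ is infected at time
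\begin{equation}\label{eq:R}
R_\pi:=D+L+\min_g\,(s_{g\pi}+W_{g\pi}).
\end{equation}

On $\cG$, all probe roots are infected at time $(1+o(1))\ell$ as $Q\to\infty$, and the whole core is infected by such a time. The rumor finishes the $q$th wire of every tail at time $(1+q+o(1))\ell$. Hence the $N$th infection occurs at a time $t_N=(6+o(1))\ell$. At that moment the core is fully infected and no tail is. This has two consequences.

\begin{itemize}
\item[(A)] On $\cG$, the set $G_N$ consists of the core and the tail nodes that are infected first. It is determined by the times at which the tails are entered and by the delays in the tails, which are independent of those times. So to simulate $G_N$ it is enough to simulate the entrance times.

\item[(B)] Given $G_N$, an algorithm can continue the rumor with fresh exponential delays and record the additional time $F_\pi$ needed to reach the far end of each tail. By the strong Markov property, the result has the same law as for the true continuation. So in analyzing the algorithm we may assume that, on $\cG$, $F_\pi$ equals the entrance time plus the passage time of the tail minus $t_N$.
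\end{itemize}

\medskip
\noindent{\em The counts.} Put $z_l=x^j_l$ for $l\le a$, and $z_l=\mathbf 1\{X_l<X_0\}$ for $a<l\le a+b$. The variables $X_0,X_{a+1},\dots,X_{a+b}$ are independent with a common continuous law. Given $X_0$, the coins $z_l$ are therefore independent with a common bias, and this bias is uniform on $[0,1]$. Thus the counts $Z$ formed from $z$ have exactly the law of the counting experiment with parameter $x^j$.

Let $\cE$ be the event that the wires from entry $j$ to ports $0,\dots,a+b$ satisfy the bounds in $\cG$, and that $X_l\notin[X_0,X_0+w]$ for all $a<l\le a+b$. By the density bound in (E2),
\[
\P(\cE^c)\le e^{-Q}+bw/\sqrt D=O(1/Q).
\]
On $\cE$, every variable $l$ satisfies $X_l<X_0$ if $z_l=1$, and $X_l>X_0+w$ if $z_l=0$. For $l\le a$ this follows from $\Lambda=3Q\sqrt D$.

The two gates that belong to a clause $S$ have values
\[
\min\Big(\min_{l\in S}X_l,\ X_0\Big)
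\qquad\text{and}\qquad
\min\Big(\min_{l\in S}X_l,\ X_0+w\Big).
\]
On $\cE$ these are equal if the clause is satisfied, and differ by exactly $w$ if it is not. The two gates that belong to a mask port have equal values. Let $V_i^\pm$ be the sum of $H_g$ over the bank $(i,\pm)$. Then
\begin{equation}\label{eq:V}
V_i^+-V_i^-=w\,(|\cS_i|-Z_i)\qquad\text{on }\cE.
\end{equation}
We now show that the snapshot reveals these differences and essentially nothing else.

\medskip
\noindent{\em The decoder.} Condition on $\cF$ and assume $\cG_0$. Fix a probe $\pi$ of bank $(i,\pm)$. The gate $g^*$ that minimizes $W_{g\pi}$ is uniform in the bank. By \eqref{eq:s}, the minimum in \eqref{eq:R} differs from $s_{g^*\pi}+W_{g^*\pi}$ by $O(Q^{81})$. The two are equal unless two of the $W_{g\pi}$ lie within $O(Q^{81})$ of each other. By (E2) this has probability $O(k^2Q^{81}/\sqrt\ell)=O(Q^{-12})$. Therefore
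\[
\E[R_\pi\mid\cF]=D+L+\E\big[\min_gW_{g\pi}\big]+\frac{V_i^\pm}{k}+O(Q^{69}).
\]
The first three terms are the same for all probes.

Given $\cF$, the variables $R_\pi+(\text{passage time of the tail of }\pi)$ are independent. Each has variance at most $(k+10)\ell$, by the Efron--Stein inequality. Their average over a bank has standard deviation $O(\sqrt{k\ell/m})=O(Q^{68})$. By Chebyshev's inequality, all $2h\le 2Q$ averages are within $Q^{69}$ of their conditional means, except with probability $O(1/Q)$.

Let $\overline F_i^{\,\pm}$ be the average of $F_\pi$ over the bank $(i,\pm)$. By (B) and \eqref{eq:V}, with probability $1-O(1/Q)$ we have for all $i$
\[
\frac kw\big(\overline F_i^{\,+}-\overline F_i^{\,-}\big)=|\cS_i|-Z_i+O\Big(\frac{kQ^{69}}{w}\Big)=|\cS_i|-Z_i+O(1/Q).
\]
The algorithm $\Dec$ rounds the left side to the nearest integer and so recovers $Z$.

\medskip
\noindent{\em The simulator.} The key fact is that a minimum of slightly shifted normal variables depends, to first order, only on the average shift. Let $d_H$ be the Hellinger distance, $d_H^2=\int(\sqrt p-\sqrt{p'})^2$. Recall that $\tv\le d_H$ and that $d_H^2$ is subadditive over product measures. The following lemma is proved in Appendix A.

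\begin{lemma}\label{lem:min}
Let $\zeta_1,\dots,\zeta_k$ be independent standard normal variables. Let $s\in\mathbb R^k$ have average $\bar s$, and suppose that $\eta:=\sum_g(s_g-\bar s)^2\le1$. Then for every real $y$,
\[
d_H\Big(\min_g(s_g+\zeta_g),\ y+\min_g\zeta_g\Big)\le\eta+\sqrt k\,|\bar s-y| .
\]
\end{lemma}

We change the law of the vector $R=(R_\pi)$ in three steps.

First, replace each $W_{g\pi}$ by $\ell+\sqrt\ell\,\zeta_{g\pi}$, where the $\zeta_{g\pi}$ are independent standard normal variables. There are $2hmk\le2Q^{99}$ of them, so by (E3) the cost in total variation is $O(Q^{-10})$.

Second, condition on $\cF$ and assume $\cG_0$. For each probe $\pi$ of bank $(i,\pm)$, replace $R_\pi$ by
\begin{equation}\label{eq:Rprime}
R_\pi'=D+L+\ell+\frac{V_i^\pm}k+\sqrt\ell\,\min_g\zeta_{g\pi}.
\end{equation}
Apply Lemma \ref{lem:min} with $s_g=s_{g\pi}/\sqrt\ell$ and $y=V_i^\pm/(k\sqrt\ell)$. By \eqref{eq:s}, the Hellinger distance for one probe is
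\[
O\big(kQ^{162}/\ell\big)+O\big(\sqrt k\,Q^{58}/\sqrt\ell\big)=O(Q^{-47}).
\]
There are at most $2Q^{91}$ probes, and they are conditionally independent. So the total cost is $O(Q^{91/2-47})=O(Q^{-3/2})$.

Third, write $V_i^-=\Xi_i+\Delta_i$, where $\Xi_i$ is the sum of $X_l$ over the mask ports of $i$. The $\Xi_i$ are independent centered Gamma variables of variance at least $Q^{168}/2$. They are independent of $X_0,\dots,X_{a+b}$, which determine $\cE$, $Z$ and the $\Delta_i$. On $\cE$ we have $|\Delta_i|=O(Q^{82})$. Condition on $X_0,\dots,X_{a+b}$. By (E2), deleting $\Delta_i$ costs $O(Q^{-2})$ for each $i$. Together with \eqref{eq:V}, this shows that the law of $(V_i^-,V_i^+)_{i\le h}$ is within $O(1/Q)$ of the law of
\begin{equation}\label{eq:Vprime}
\big(\Xi_i,\ \Xi_i+w(|\cS_i|-Z_i)\big)_{i\le h}.
\end{equation}

Given $Z$, the algorithm $\Sim$ draws the $\Xi_i$ and the $\zeta_{g\pi}$, substitutes \eqref{eq:Vprime} into \eqref{eq:Rprime}, and produces a snapshot by (A). Its total error is $O(1/Q)$. With Lemma \ref{lem:count}, this proves Theorem \ref{thm:univ}. \qed

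\subsection{Proof of Theorem \ref{thm:gap}}\label{ssec:gap}

Theorem \ref{thm:univ} concerns only the suspects $c_1,\dots,c_K$. To handle a uniform source we replace each suspect by a large community. The position of the source within its community will be easy to estimate. The identity of the community will be visible only through the experiment.

\begin{prop}\label{prop:unif}
Consider an experiment of size $M$ in which $K$ is a power of two. There is a connected $3$-regular graph $B$, depending only on $M$, with $M\le|B|\le M^C$, for which the following holds. A randomized algorithm running in time polynomial in $M$ and $K$ constructs a pair $(G,N)$, where $G$ contains disjoint copies $B_1,\dots,B_K$ of $B$. With probability at least $9/10$ it has these properties.
\begin{itemize}
\item[(i)] $G$ is connected and has maximum degree $4$, and $n\le(1+C/M)K|B|$. Distinct copies of $B$ are at distance more than $2M$.
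\item[(ii)] There is a polynomial-time algorithm $\Sim'$ such that, for every $j$, if the source is uniform in $B_j$ then $\tv(\Sim'(Y_j),G_N)\le C/M$.
\item[(iii)] There is a polynomial-time algorithm that computes from $G_N$ a string $\widehat Y$ and a node $\widehat u\in B$ such that, for every $j$, if the source is the copy in $B_j$ of a uniform node $v\in B$, then
\[
\tv(\widehat Y,Y_j)\le \frac CM,\qquad
\P\big(d_B(\widehat u,v)\ge\rho\big)\le Ce^{-\rho/10}+\frac CM\quad\text{for all }\rho\ge 0 .
\]
\end{itemize}
\end{prop}

We first deduce the theorem and then prove the proposition.

By (F2) there is a pseudorandom generator $\gamma:\{0,1\}^\kappa\to\{0,1\}^{\kappa+1}$ in $\NC$. For $a\le\kappa$, take all $K=2^a$ strings $x\in\{0,1\}^a$ as parameter values, with data
\[
Y=\big(\gamma(U_{il})\oplus x_iU'_{il}\big)_{i\le a,\ l\le\kappa}.
\]
Here $U_{il}\in\{0,1\}^\kappa$ and $U_{il}'\in\{0,1\}^{\kappa+1}$ are independent and uniform. This is an experiment of size $M$, where $M\ge\kappa$ is a polynomial in $\kappa$ that does not depend on $a$. This fixes $B$.

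Let $K$ be the least power of two with $K\ge|B|^{2/\epsilon}$. Then $a$ is logarithmic in $\kappa$, so $a\le\kappa$ for large $\kappa$. Fix a pair $(G,N)$ with properties (i)--(iii). We have $n=\kappa^{\Theta(1)}$ and
\begin{equation}\label{eq:list}
n^{1-\epsilon}\le\frac{2K|B|}{K^\epsilon}\le\frac{2K}{M}.
\end{equation}
Choose $c>0$ so that $n^c\le\sqrt M$ for large $\kappa$. By (i), at a cost of $O(1/M)$ we may assume that the source is uniform in a uniformly chosen copy $B_j$.

\medskip
\noindent{\em Part (a).} Compute $\widehat Y$ and $\widehat u$. By exhaustive search, declare that $x_i=0$ exactly when all $\kappa$ blocks of $\widehat Y$ with index $i$ lie in the image of $\gamma$. That image contains at most half of all strings. So this identifies $j$, except with probability $a2^{-\kappa}+O(1/M)$. Let $\whv$ be the copy of $\widehat u$ in the community found. The bound on $d(\whv,v^*)$ follows from (iii).

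In particular, for some absolute constant $\rho_0$ we have $d(\whv,v^*)\le\rho_0$ with probability at least $1/2$. A ball of radius $\rho_0$ in $G$ has at most $2\cdot3^{\rho_0}$ nodes. So a uniform node of the ball around $\whv$ equals $v^*$ with probability at least $\alpha:=3^{-\rho_0}/4$. The ML estimator does at least as well.

\medskip
\noindent{\em Part (b).} Consider an efficient list estimator. Given a string $Y$, run it on $\Sim'(Y)$. Let $\mathcal J(Y)$ be the set of indices $j$ for which some listed node is within distance $M$ of $B_j$. By (i) and \eqref{eq:list}, $|\mathcal J(Y)|\le2K/M$. For a uniform string $Y_0$, therefore,
\[
\frac1K\sum_{j=1}^K\P\big(j\in\mathcal J(Y_0)\big)\le\frac2M .
\]
The blocks of $Y_j$ are independent, and each is either uniform or an output of $\gamma$. Replace the latter by uniform blocks one at a time. This shows that $\P(j\in\mathcal J(Y_j))-\P(j\in\mathcal J(Y_0))$ is negligible. The bound is uniform in $j$, since the worst $j$ can be built into the distinguishing circuit.

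By (ii), the probability that the list comes within distance $M$ of the source is thus $O(1/M)$. This proves Theorem \ref{thm:gap}, given Proposition \ref{prop:unif}. \qed

\medskip
To locate the source within its community we use a local form of distance centrality, in which infection times are averaged over a sphere. The next lemma is proved in Appendix B.

\begin{lemma}\label{lem:sphere}
Let $r\ge1$ be an integer and let $B$ be a connected $3$-regular graph of girth greater than $10^4r$. Let $T(y)$ be the infection time of $y$ for a rumor on $B$ with source $v$. Let $\Sph(u)$ be the set of nodes at distance $r$ from $u$, and put
\[
\sigma(u)=\frac1{|\Sph(u)|}\sum_{y\in\Sph(u)}T(y)\;-\;r .
\]
Then for all $\rho\ge0$,
\[
\P\big(\sigma(u)\le\sigma(v)+4\text{ for some $u$ with }d(u,v)\ge\rho\big)\le Ce^{-\rho/10}+C2^{-r}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:unif}]
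Let $G^0$ be the network of Section \ref{ssec:univ}, with the parameters \eqref{eq:param}. Define $r$ by $2^r=\ell^3$. Morgenstern \cite{Mor94} gives explicit connected $3$-regular graphs whose sizes grow geometrically, and whose girth and diameter are both of order the logarithm of the size. So we can construct $B$ with girth greater than $10^4r$, diameter at most $Q$, and $\ell^3\le|B|\le Q^C$. Fix a node $o\in B$. For each $j$, take a copy $B_j$ and join its copy of $o$ to $c_j$ by a single \emph{link} edge.

Choose a set $\Omega\subset B$ of \emph{sensors} by including each node independently with probability $1/(Q\ell)$. For each $y\in\Omega$ add a \emph{collector}, which is a complete binary tree with $K$ leaves and a tail at its root. Join its $j$th leaf to the copy of $y$ in $B_j$ by a wire of length $\ell$. This is the graph $G$. Define the core, the integer $N$ and the event $\cG$ for $G$ as before. We still have $\P(\cG^c)\le e^{-Q}$.

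Every sphere $\Sph(u)$ has $3\ell^3/2$ nodes. By Chernoff bounds, with probability $1-o(1)$,
\begin{equation}\label{eq:sensors}
o\notin\Omega,\qquad|\Omega|\le\frac{2|B|}{Q\ell},\qquad
|\Omega\cap\Sph(u)|\ge\frac{\ell^2}{Q}\quad\text{for all }u\in B .
\end{equation}
In that case the maximum degree is $4$. The number of nodes outside the copies of $B$ is
\[
O\big(K|\Omega|\ell+KQ^{169}+Q^{317}\big)=O(K|B|/Q).
\]
A path between distinct copies contains a wire, which is longer than $2M$. This gives (i).

Now let the source be the copy of $v$ in $B_j$. Let $T(y)$ be the least passage time from $v$ to $y$ within $B_j$, and let $t_0$ be $T(o)$ plus the delay of the link. On $\cG$ all these times are $O(Q^3)$. We claim that on $\cG$:
\begin{itemize}
\item[1.] the root of probe $\pi$ is infected at time $t_0+R_\pi$, with $R_\pi$ as in \eqref{eq:R};
\item[2.] the root of collector $y$ is infected at time $T(y)$ plus the passage time of the direct path, of $\ell+\log_2K$ edges, from the copy of $y$ in $B_j$.
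\end{itemize}
Both proposed times are attained by paths and equal $(1+o(1))\ell$. So paths with two wires of length $\ell$ can be ignored. In particular, a fastest path to a probe avoids the collectors. Without the collectors the links are bridges, so it runs through $B_j$ to $c_j$ and then stays in $G^0$. This proves the first claim.

A fastest path to collector $y$ uses a single wire of length $\ell$, from some copy $B_{j'}$. If $j'\ne j$, it must first travel from $c_j$ to $c_{j'}$, which takes at least $D=Q^{160}$. Using a different wire can save only $O(Q^{110})$. Hence $j'=j$, and the path stays in $B_j$ until it takes the wire. This proves the second claim.

All copies of $B$ are infected by time $3D$, so the whole core is again infected by time $(1+o(1))\ell$. Thus (A) and (B) remain valid.

The joint law of $t_0$ and the times in the second claim does not depend on $j$. It can be sampled by choosing $v$ uniformly and simulating delays on one copy of $B$, its link and its direct paths. These times are independent of $R$, which can be simulated from $Y_j$ as in Section \ref{ssec:univ}. By (A), this gives (ii). The decoder of Section \ref{ssec:univ} uses only differences of times, so the common shift $t_0$ does not affect it. This gives the bound on $\widehat Y$ in (iii).

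Finally, let $F_y$ be the time recorded in (B) for the tail of collector $y$. Let $\widehat u$ be the node $u$ that minimizes the average of $F_y$ over $\Omega\cap\Sph(u)$. On $\cG$,
\[
F_y=T(y)+\Gamma^{(y)}-t_N ,
\]
where the $\Gamma^{(y)}$ are independent copies of $\Gamma_{\ell'}$ and $\ell'=11\ell+\log_2K\le12\ell$.

Fix $u$. Condition on $v$, on delays in $B_j$ for which $0\le T\le Q^3$, and on the number $q\ge\ell^2/Q$ of sensors in $\Sph(u)$. These sensors form a uniform $q$-subset of the sphere. By Hoeffding's inequality, the average of $T$ over them is within $1$ of $\sigma(u)+r$, except with probability $2e^{-2q/Q^6}$. By (E1), the average of their $\Gamma^{(y)}$ is within $Q\sqrt{\ell'/q}\le1$ of $\ell'$, except with probability $2e^{-Q^2/8}$.

By a union bound over $u$, the probability that \eqref{eq:sensors} holds and one of these approximations fails is $O(1/Q)$. The law of the variables involved does not depend on $j$. By Markov's inequality, with probability at least $9/10$ the set $\Omega$ satisfies \eqref{eq:sensors} and makes the conditional failure probability $O(1/Q)$ for every $j$.

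When $\cG$ and all the approximations hold, the quantity minimized by $\widehat u$ is within $2$ of $\sigma(u)$ plus a term that does not depend on $u$. Hence $\sigma(\widehat u)\le\sigma(v)+4$, and Lemma \ref{lem:sphere} completes the proof of (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

We show that the map from the randomness of the rumor to its snapshot is hard to invert. Put $\delta=\kappa^{-c}/20$. We may assume $N<n$, since otherwise a constant estimator is optimal.

First we make the rumor discrete. Given the past, the time between the $N$th and $(N+1)$st infections is exponential with rate at most $n^2$. So it exceeds $\delta/(4n^2)$ with probability at least $1-\delta/4$. In that case, rounding every delay up to a multiple of $\delta/(4n^3)$ does not change $G_N$. With probability at least $1-\delta/4$, no delay exceeds $\log(4n^2/\delta)$. The source and the rounded, truncated delays can each be drawn from $O(\log(n/\delta))$ fair coins by a table, with total error at most $\delta/2$.

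Let $U$ be the string of all these coins and $v(U)$ the source it selects. Let $F(U)$ be the set of the $N$ nodes nearest to $v(U)$ under these delays, with ties broken by a fixed order. Then
\[
\tv\big((v(U),F(U)),\,(v^*,G_N)\big)\le\delta .
\]
After scaling, the delays are polynomially bounded integers. Whether a node is within a given weighted distance of the source is therefore an $\NL$ question. Membership in $F(U)$ can be decided in logarithmic space by asking such questions and counting. Since $\NL$ is closed under complement \cite{Imm88}, the output bits of $F$ are in $\NL/\mathrm{poly}$. Let $\widehat F(U,U')$ be the randomized encoding in $\NC$ given by (F3).

Suppose that $\widehat F$ is not distributionally one-way. Then for infinitely many $\kappa$, a circuit $\mathcal B$ of polynomial size samples its preimages with error at most $\delta$. Given a set $A$, apply the simulator of the encoding, then apply $\mathcal B$, and let $\mathcal P(A)$ be the source selected by the resulting coins. Since $F(U)$ can be decoded from $\widehat F(U,U')$, the pair $(\mathcal P(F(U)),F(U))$ is within $\delta$ plus a negligible amount of $(v(U),F(U))$. Hence for infinitely many $\kappa$,
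\begin{equation}\label{eq:post}
\tv\big((\mathcal P(G_N),G_N),\,(v^*,G_N)\big)\le4\delta .
\end{equation}

Run $\mathcal P$ on the observed snapshot polynomially many times. With probability at least $1-\delta$, this estimates the probability of every output to within $\delta$. Return the most frequent output.

If the source and the snapshot had the first law in \eqref{eq:post}, this efficient estimator would be within $3\delta$ of optimal. Passing to the second law changes the success probability of each estimator by at most $4\delta$. So its detection probability is at least $\pml-11\delta$ for infinitely many $\kappa$, contrary to the hypothesis. Thus $\widehat F$ is distributionally one-way, and (F4) proves Theorem \ref{thm:converse}. \qed

\subsection{Proof of Theorem \ref{thm:test}}

Let $\kappa$ be the number of binary digits of $P$, increased if necessary to a large constant. For $a\le\kappa$ and $x\in\{0,1\}^a$, consider the data
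\[
Y=\big(z^{x_i}U_{il}^2\bmod P\big)_{i\le a,\ l\le\kappa^2},
\]
where the $U_{il}$ are independent uniform integers with $2\kappa$ binary digits. Formulas of polynomial size for multiplication and division can be constructed in polynomial time \cite{BCH86}. So this is an experiment of size $M$, for a fixed polynomial $M\ge\kappa$ in $\kappa$. Let $K=2^a$ be the least power of two with $K\ge M$, and apply Proposition \ref{prop:unif}. Assume that (i)--(iii) hold, so that $n=M^{\Theta(1)}$. Note that each $U_{il}\bmod P$ is within $2^{-\kappa}$ of uniform.

Suppose that $z\equiv y^2 \pmod P$. Multiplication by $y$ permutes the residues, so all the $Y_j$ are within $a\kappa^22^{-\kappa}$ of one law. By (ii), the snapshots from all the communities are within $O(1/M)$ of one law. Every estimator therefore names the correct community with probability at most $1/K+O(1/M)$. By (i), $\pml=O(1/M)$, which is at most $n^{-c}<\alpha/2$ for a suitable $c$.

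Suppose that $z$ is not a square. A block with index $i$ that is coprime to $P$ is then a square exactly when $x_i=0$. The integer $P$ has at most $\kappa$ prime factors, so at least a fraction $\prod_{q=2}^{\kappa+1}(1-1/q)=1/(\kappa+1)$ of the residues are coprime to it. Hence $Y$ determines $x$, except with probability $ae^{-\Omega(\kappa)}$. The argument for Theorem \ref{thm:gap}(a) now gives $\pml\ge\alpha$. \qed

\section{Conclusion and Future Work}\label{sec:conclusion}

On general graphs, rumor source detection contains every inference problem whose data can be sampled by small formulas. Under standard cryptographic assumptions, it follows that no efficient estimator competes with ML on all networks of bounded degree, and that no efficient test tells whether a network permits detection. For the first conclusion the assumption is also necessary. Guarantees for efficient estimators must therefore use some structure of the network beyond bounded degree.

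The natural next question is which structure is enough. Trees are, by Proposition \ref{prop:tree}. Our networks contain long paths and are far from planar, so we do not know whether a gap can occur on expanders of bounded degree or on planar graphs. It would also be interesting to find a gap in a standard random graph model, or to show that none occurs.

\section{Appendix A: Proof of Lemma \ref{lem:min}}

We use the standard second moment computation for a Gaussian mixture. Put $u_g=s_g-\bar s$, and let $u'$ and $u''$ be independent uniformly random rearrangements of the vector $u$. The minimum is a symmetric function, so $\min_g(u_g+\zeta_g)$ has the same law as $\min_g(u'_g+\zeta_g)$.

The density of the vector $u'+\zeta$ with respect to the law of $\zeta$ is $x\mapsto\E\,e^{\langle u',x\rangle-\eta/2}$. Squaring and integrating, the $\chi^2$ divergence between the two laws is
\[
\E\,e^{\langle u',u''\rangle}-1 .
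\]
The coordinates of $u$ sum to zero, so $\E\langle u',u''\rangle=0$. Also $|\langle u',u''\rangle|\le\eta\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the divergence is at most $\eta^2$. Now $d_H^2$ is at most the $\chi^2$ divergence, and it does not increase when a function is applied. Hence
\[
d_H\Big(\min_g(s_g+\zeta_g),\ \bar s+\min_g\zeta_g\Big)\le\eta .
\]
The relative entropy between the vectors $(\bar s+\zeta_g)_g$ and $(y+\zeta_g)_g$ is $k(\bar s-y)^2/2$, and relative entropy also bounds $d_H^2$. The triangle inequality finishes the proof. \qed

\section{Appendix B: Proof of Lemma \ref{lem:sphere}}

We first reduce to a computation on a tree. We have
\[
\P(\Gamma_q\le q/20)\le(e/20)^q\le4^{-q},\qquad
\P(\Gamma_q\ge5q)\le(2e^{-5/2})^q\le4^{-q}.
\]
There are at most $3\cdot2^{q-1}$ self-avoiding paths of length $q$ from $v$. So with probability $1-O(2^{-r})$, every such path of length $q\ge r$ has passage time between $q/20$ and $5q$.

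On this event, $T(y)\ge2r$ whenever $d(v,y)\ge40r$. Hence $\sigma(u)\ge r$ whenever $d(u,v)>41r$. If instead $d(v,y)\le42r$, then the shortest path from $v$ to $y$ extends to a path of length $42r$, and so takes time at most $210r$. By the girth assumption, any other self-avoiding path to $y$ has more than $4200r$ edges and takes longer.

For $d(u,v)\le41r$, define $\sigma'(u)$ like $\sigma(u)$, but with the passage times along the unique shortest paths. We have shown that $\sigma'(u)=\sigma(u)$ on the event above. All these paths lie in the ball of radius $42r$ around $v$, which is a tree.

Fix $u$ with $q=d(u,v)\le41r$. Let $\phi_e$ be the probability that edge $e$ lies on the path from $u$ to a uniform node of $\Sph(u)$. For $i\le r$ there are $3\cdot2^{i-1}$ edges at level $i$ from $u$, and each has $\phi_e=1/(3\cdot2^{i-1})$. Let $I$ be the path from $u$ to $v$. Then
\[
\phi_e\le\frac13,\qquad\sum_e\phi_e=r,\qquad\sum_e\phi_e^2\le\frac23,\qquad\sum_{e\in I}\phi_e\le\frac23 .
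\]
The path from $v$ to $y$ is the symmetric difference of $I$ and the path from $u$ to $y$. Therefore
\begin{align*}
\sigma'(u)&=\sum_{e\in I}(1-\phi_e)\tau_e+\sum_{e\notin I}\phi_e\tau_e-r\\
&\ge\frac23\sum_{e\in I}\tau_e+\sum_{e\notin I}\phi_e(\tau_e-1)-\frac23 .
\end{align*}
We have $\E e^{-2\tau_e}=1/3$, and $\E e^{-\lambda(\tau_e-1)}\le e^{\lambda^2/2}$ for $\lambda\ge0$. By independence,
\[
\E\,e^{-3\sigma'(u)}\le e^5\,3^{-q}.
\]
For $u=v$ we have $\sigma'(v)=\sum_e\phi_e(\tau_e-1)$. Since $\E e^{\lambda(\tau_e-1)}\le e^{\lambda^2}$ for $0\le\lambda\le1/3$, it follows that $\P(\sigma'(v)\ge x)\le e^{1-x}$ for all $x$.

The nodes with $d(u,v)>41r$ therefore contribute at most $\P(\sigma'(v)\ge r-4)=O(2^{-r})$ to the probability in the lemma. For any $x$, the remaining nodes with $d(u,v)\ge\rho$ contribute at most
\[
e^{1-x}+\sum_{q\ge\rho}3\cdot2^{q-1}\,e^{5+3(x+4)}\,3^{-q}=O\big(e^{-x}+e^{3x}(2/3)^\rho\big).
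\]
Take $x=\rho/10$. Since $\log(3/2)>0.4$, this is $O(e^{-\rho/10})$. \qed

\end{document}
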